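# Linear Temporal-Difference Schemes Are Optimal under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) methods evaluate a policy with $p$ features while storing a few vectors, whereas least-squares methods store a $p\times p$ matrix. We determine the best accuracy attainable between these extremes. Consider any nondegenerate Gaussian model, with features expressed in an unknown orthonormal basis and a number of samples proportional to $p$. We prove that, up to any prescribed tolerance, a decentralized linear TD scheme with a bounded number of vectors per agent is as accurate as **every** centralized algorithm with $p^2/(\log p)^{40}$ bits of memory. The comparison holds model by model, for i.i.d. transitions and for a single Markovian trajectory. Competing algorithms may perform arbitrary computations. We also compute the optimal learning curve in two examples, in one of which plain TD(0) is optimal as the noise vanishes.

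## 1 INTRODUCTION

Estimating the value function of a fixed policy is a basic step in reinforcement learning. With $p$ linear features, TD learning [20] does so in $O(p)$ space. Least-squares TD (LSTD) [3] can use data more efficiently, but stores $p^2$ numbers. Eligibility traces, gradient corrections [21], replay buffers and low-rank preconditioners [14] all try to improve on TD(0) without paying this cost. It has been unclear how far such improvements can go.

The first convergence guarantees for TD learning were asymptotic [23]. Finite-sample bounds under Markovian sampling followed [2, 18]. Sun, Wang, Giannakis, Yang and Yang [19], whose work is our starting point, proved such bounds for a network of agents with private rewards. Recent analyses need less tuning [10]. All of these are upper bounds for particular recursions.

Lower bounds for policy evaluation either allow unlimited memory or assume that the iterates lie in the span of past temporal differences; see [11] for both kinds. Optimality results for first-order methods [4] and matrix-vector algorithms [5, 7] likewise restrict access to the data. Bounds that restrict only memory are known for parity learning [15] and for regression [6, 17]. For isotropic noiseless regression, the sharp order $p\log(1/\epsilon)$ was obtained recently [12]. These results concern particular hard distributions, and they do not determine the optimal error of a given model or treat trajectories.

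This paper identifies the optimal error under a memory constraint alone. Its contributions are the following.

- **c1)** For every nondegenerate Gaussian model, under i.i.d. or Markovian sampling, linear TD schemes with a bounded number of vectors approach the optimal risk among all algorithms with nearly quadratic memory.
- **c2)** These schemes are decentralized, and need a bounded number of gossip rounds.
- **c3)** We compute the optimal learning curve in an i.i.d. example and in a Markovian one.

## 2 DECENTRALIZED POLICY EVALUATION WITH BOUNDED MEMORY

A fixed policy generates features $\phi(k)\in\mathbb R^p$, which all $M$ agents observe. Agent $m$ also receives a private reward $r_m(k)$. Let $\bar r$ be the average reward and $\gamma\in[0,1)$ the discount factor. As in [19], the target is the solution $\theta^\circ$ of

$$\mathbb E\big[\phi(k)\big(\bar r(k)+\gamma\phi(k+1)^\top\theta-\phi(k)^\top\theta\big)\big]=0 .$$

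Put $d=p+M$ and $x(k)=(\phi(k),r_1(k),\dots,r_M(k))\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$.

**Assumption 1.** The data are centered and jointly Gaussian, and one of the following holds for some $\Lambda\ge1$.

- *I.i.d. setting.* The transitions $(\phi,\phi',r)$ are i.i.d., $\phi'$ has the law of $\phi$, and the covariance of a transition has eigenvalues in $[1/\Lambda,\Lambda]$.
- *Markovian setting.* The process $x(k)$ is stationary. Its covariances $C(h)$ satisfy $\|C(h)\|\le\Lambda e^{-|h|/\Lambda}$, and $\sum_hC(h)e^{ih\omega}$ has eigenvalues in $[1/\Lambda,\Lambda]$ for all $\omega$.

This covers stable linear systems with nondegenerate process and reward noise. The dynamics need not be reversible, and the value function need not be linear in $\phi$. Note that $\|\theta^\circ\|\le\Lambda^2/(1-\gamma)$.

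**Assumption 2.** The agents communicate through a doubly stochastic matrix $W$ with $\|W-\mathbf 1\mathbf 1^\top/M\|<1$.

### 2.1 Centralized Learners with Bounded Memory

Fix a model and replace its features by $O\phi(k)$, where $O$ is an unknown orthogonal matrix. The target becomes $\theta^*=O\theta^\circ$.

A *$B$-bit learner* reads $T$ samples in order, including all rewards, and keeps $B$ bits between samples. Its updates and its output are arbitrary measurable maps, possibly randomized and time-dependent. It knows everything about the model except $O$. For fixed $t>0$, set

$$T=\lfloor tp\rfloor,\qquad B=\Big\lfloor \frac{p^2}{(\log p)^{40}}\Big\rfloor,\qquad \mathcal R_p=\inf_{B\text{-bit learners}}\mathbb E\|\hat\theta-\theta^*\|^2,$$

where $O$ is Haar distributed. We may restrict to deterministic learners with $\|\hat\theta\|\le\|\theta^\circ\|$.

### 2.2 Decentralized Linear TD Schemes

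An *epoch* is an interval of sampling times. Let $\Phi$ have the features of an epoch as its columns, and let $r_m$ list agent $m$'s rewards. In the i.i.d. setting, a transition contributes the columns $\phi,\phi'$ and the entries $r_m,0$.

A *filter of order $K$* is a matrix with entries of size at most $K$. In the i.i.d. setting it is block diagonal with one repeated $2\times2$ block. In the Markovian setting it is Toeplitz with bandwidth at most $K$.

**Algorithm 1 (linear TD scheme of order $K$).**

1. Fix at most $K$ disjoint epochs. Agent $m$ initializes $v_{m,1}=\dots=v_{m,K}=0$.
2. In each epoch, agent $m$ updates simultaneously, for all $i$,
$$v_{m,i}\leftarrow v_{m,i}+\frac1p\,\Phi\Big(S_{i0}\,r_m+\sum_{j}S_{ij}\Phi^\top v_{m,j}\Big).$$
The filters $S_{ij}$ have order $K$, are deterministic, and may depend on the agent and the epoch.
3. Agent $m$ forms $\theta_m=\sum_ic_{m,i}v_{m,i}$, with deterministic $|c_{m,i}|\le K$.
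4. The agents repeat $\theta_m\leftarrow\sum_{m'}W_{mm'}\theta_{m'}$ for $K$ rounds.

Step 2 can be accumulated sample by sample with $O(K)$ vectors. Mini-batch forms of TD(0), truncated TD($\lambda$) and gradient TD all have this form.

For fixed $K$, the output is a polynomial of bounded degree in the data. Truncating and rounding to $O(\log p)$ bits per number therefore changes the risk by $o(1)$. Thus a scheme needs only $O(p\log p)$ bits.

## 3 OPTIMALITY GUARANTEES

**Theorem 1.** *Fix $\Lambda,\gamma,M,W,t$ and $\zeta>0$. There are $K$ and $p_0$ with the following property. For every $p\ge p_0$ and every model satisfying Assumptions 1 and 2, some linear TD scheme of order $K$ uses $T$ samples and satisfies*

$$\mathbb E\big[\|\theta_m-\theta^*\|^2\,\big|\,O\big]\le\mathcal R_p+\zeta\qquad\text{for every }O\text{ and every agent }m.$$

So raising the memory from $O(p\log p)$ bits to $p^2/(\log p)^{40}$ bits gains at most $\zeta$. This covers any use of replay, sketching or nonlinear processing within that budget. Centralizing the rewards gains no more.

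**Remark 1.** The theorem concerns Gaussian data with $\Lambda$ and $t$ fixed. The filters depend on the model, though not on $O$, and the order $K$ given by the proof is very large.

The proof has five steps, stated here and proved in the appendices. We argue along an arbitrary sequence of models and learners with $p\to\infty$. Fix large integers $J$ and $R$. Constants $c,C$ depend only on $\Lambda,\gamma,M,t$, and $C_J\ge1$ may also depend on $J$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. A random subspace is *small* if its expected dimension is $o(d)$. We extend $O$ by the identity on the reward coordinates.

Let $\ell=\log d$, and let $b\asymp d/\ell^{16}$ be a multiple of $2J$. A *segment* is a $d\times b$ matrix. In the Markovian setting it holds $b$ consecutive samples. In the i.i.d. setting it holds $b/2$ transitions, each written as two columns $(\phi,r)$ and $(\phi',r')$, where $r'$ is independent standard Gaussian padding.

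A segment can be written as $OY_s+\nu G$, where $\nu=1/\ell$, the matrix $G$ is standard Gaussian, and $Y_s$ is an independent *latent* Gaussian matrix. We group $q$ independent latent segments into blocks $Y^{(0)},\dots,Y^{(R-1)}\in\mathbb R^{d\times N}$ and put $\varepsilon=N/d$. The covariance operator of a block is $\mathbf C(A)=\mathbb E[Y\langle Y,A\rangle]$. Its eigenvalues lie in $[1/(2\Lambda),\Lambda]$.

**Lemma 1.** *(i) Up to $o(1)$ in total variation, a $B$-bit learner can be simulated from $q$ independent segments while keeping $2B$ bits between segments. Here $R$ divides $q$, and $qb/T\to1$ in the Markovian setting and $qb/T\to2$ in the i.i.d. setting.*

*(ii) There is an algebra $\mathcal A\subset\mathbb R^{N\times N}$ of bounded dimension that contains $I$ and is closed under transposition. It has a basis $(S_\alpha)$, orthonormal for $\operatorname{tr}(S^\top S')/N$, with $\|S_\alpha\|\le C_J$, such that*

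$$\mathbf C=\mathbf C_0+\mathbf E+\mathbf F,\qquad \mathbf C_0(A)=\sum_\alpha C_\alpha AS_\alpha^\top,\qquad \|\mathbf E\|\le\eta:=C/J .$$

*The matrices $C_\alpha$ and the operator $\mathbf F$ have bounded norm, and $\mathbf F(A)$ depends only on a fixed set of $o(d)$ columns of $A$.*

The memory constraint enters only through the next lemma. It says that the posterior of $O$ is almost invariant outside a small known subspace.

**Lemma 2.** *There are $\sigma$-fields $\mathcal I_k$ and small subspaces $Q_0\subset\dots\subset Q_R\subset\mathbb R^d$ such that $\hat\theta\in Q_R$ and the following hold for $k<R$.*

1. *$Q_0$ is spanned by the reward axes and the $o(d)$ columns of $OY^*$, where $Y^*$ consists of extra independent latent segments.*
2. *$\mathcal I_k$ determines $Y^{(0)},\dots,Y^{(k-1)}$, $Q_k$ and $P_{Q_k}O$. The block $Y^{(k)}$ and its noise are independent of $(\mathcal I_k,O)$.*
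3. *$Q_{k+1}$ is measurable with respect to $\mathcal G_k=\sigma(\mathcal I_k,\ OY^{(k)},\ \text{the noise of block }k)$.*
4. *Given $\mathcal I_k$, the matrix $O$ has a smooth positive density on its orbit under the orthogonal maps fixing $Q_k$ pointwise. The logarithmic derivative along $O\mapsto e^{s\Omega}O$ is $\langle\Psi_k,\Omega\rangle$, where $\mathbb E\|\Psi_k\|^2=o(d^2)$.*

This limits what a learner can select from a fresh block. Write $\tilde Q_k=O^\top Q_k$. For fixed $k$, drop the index and put $Y=Y^{(k)}$, $X=OY$ and $Z=\mathbf C^{-1}(Y)$.

**Lemma 3.** *Let $\varepsilon\le c$, and let the vectors $h,u$ below have all moments bounded uniformly in $d$.*

1. *With probability $1-o(1)$, we have $X^\top P_Q^\perp X\succeq cd\,I$ and $\|X\|^2\le Cd$.*
2. *If $h\perp\tilde Q$ is $\mathcal I$-measurable and $\mathcal D\subset\mathbb R^N$ is small and $\mathcal G$-measurable, then $\mathbb E\|P_{\mathcal D}Z^\top h\|^2\le C\varepsilon N\,\mathbb E\|h\|^2+o(d)$.*
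3. *If $u$ is a function of $Y^{(0)},\dots,Y^{(k)}$ and $\mathcal D'\perp Q+\operatorname{range}X$ is small and $\mathcal G$-measurable, then $\mathbb E\|P_{\mathcal D'}Ou\|^2=o(1)$.*

We now define the benchmark. Equip random vectors with the inner product $\mathbb E\langle u,v\rangle$ and its norm $\|\cdot\|_2$, and take spans with deterministic coefficients. Let $\mathcal L_0$ be the span of the reward axes, and put

$$\mathcal L_{k+1}=\mathcal L_k+\operatorname{span}\big\{Y^{(k)}SY^{(k)\top}v/d:\ S\in\mathcal A,\ v\in\mathcal L_k\big\},\qquad D_p=\min_{v\in\mathcal L_R}\|\theta^\circ-v\|_2 .$$

**Lemma 4.** *If $\varepsilon\le c$, then $\sqrt{\mathcal R_p}\ge D_p-C\sqrt{\eta^2+C_J\varepsilon}-o(1)$.*

**Lemma 5.** *For every $\zeta'>0$, some scheme of bounded order has root mean squared error at most $D_p+\zeta'+o(1)$, for every $O$ and at every agent.*

*Proof of Theorem 1.* We have $D_p\le\|\theta^\circ\|\le C$ and $\varepsilon\le3t/R$ for large $p$. Choose $J$ large, then $R$ large, then $\zeta'$ small, and combine Lemmas 4 and 5. The order of the scheme depends only on the fixed parameters. Since the sequence of models was arbitrary, $p_0$ is uniform as well. ∎

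### 3.1 The I.I.D. Setting

Take $M=1$, let $U$ be the cyclic shift on $\mathbb R^p$, and let $w$ be the first coordinate vector. For $\rho\in(0,1)$ and $\sigma>0$, set

$$\phi'=\rho U^\top\phi+\sqrt{1-\rho^2}\,\xi,\qquad r=w^\top\phi+\sigma n,$$

where $\phi,\xi,n$ are independent standard Gaussians. With $\beta=\gamma\rho$, the target is $\theta^\circ=(I-\beta U)^{-1}w$.

**Proposition 1.** *In this model,*

$$\liminf_{p\to\infty}\mathcal R_p\ge\frac{e^{-(1-\beta^2)t}}{1-\beta^2}.$$

*TD(0), started at zero with stepsize $1/(p+2)$, has risk at most this bound plus $C(\gamma,t)(\sigma^2+1-\rho^2)+o(1)$.*

As the noise vanishes, the entire learning curve of TD(0) is therefore optimal, including the constant in its exponent.

### 3.2 The Markovian Setting

Take $M=1$ and $\|w\|=1$. For $\rho\in[0,1)$ and $\sigma>0$, consider the stationary trajectory

$$\phi(k+1)=\rho\,\phi(k)+\sqrt{1-\rho^2}\,\xi(k),\qquad r(k)=w^\top\phi(k)+\sigma n(k),$$

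driven by independent standard Gaussians. Let $\tau=(1+\rho)/(1-\rho)$ be its integrated autocorrelation time.

**Proposition 2.** *In this model, $\mathcal R_p\to v(t)/(1-\gamma\rho)^2$, where $v(0)=1$ and*

$$\frac{dv}{dt}=-\frac{v^2}{\sqrt{(v+\sigma^2\tau)(v+\sigma^2/\tau)}}.$$

Compared with $\tau=1$, the error $v$ decreases more slowly by a factor of at most $(\sqrt\tau+1/\sqrt\tau)/2$, with equality at $v=\sigma^2$. In this model, the worst slowdown that dependence causes is thus of order $\sqrt\tau$.

## 4 CONCLUSIONS

For Gaussian policy evaluation with a number of samples proportional to the dimension, linear TD schemes approach the best accuracy available with $p^2/(\log p)^{40}$ bits. The optimal risk is the limit of the linear least-squares problems defining $D_p$. This holds on a single trajectory and with private rewards. Non-Gaussian features, growing condition numbers, and the data-driven choice of filters are not covered.

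# Supplementary materials

## A Proof of Lemma 1

**(i)** Only the Markovian setting needs an argument. Place independent segments on the time axis so that consecutive ones overlap in $b_0=\lceil d^{2/3}\rceil$ columns. Use the least multiple $q$ of $R$ that covers $T$ samples. At position $j$ of an overlap, combine the old and new columns with weights $\cos\frac{\pi j}{2b_0+2}$ and $\sin\frac{\pi j}{2b_0+2}$.

The vector $a(k)$ of segment weights at time $k$ is a unit vector, and $\|a(k)-a(k')\|\le2|k-k'|/b_0$. The glued process has the true covariances multiplied by

$$\langle a(k),a(k')\rangle=1-O(|k-k'|^2/b_0^2).$$

The two full covariance matrices therefore differ by $O(dT/b_0^4)=o(1)$ in squared Frobenius norm. The true one is at least $I/\Lambda$, so the relative entropy and the total variation distance are $o(1)$.

The simulator carries $b_0$ columns to the next segment. It stores them to precision $d^{-6}$ in $O(db_0\log d)\le B$ bits; entries exceed $d$ with probability $o(1)$. Rounding is equivalent to shifting the next segment by a matrix of Frobenius norm $O(d^{-4})$ that depends only on earlier segments. These shifts cost $o(1)$ in total variation.

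**(ii)** In the i.i.d. setting, let $\mathcal A$ consist of the block-diagonal matrices with one repeated $2\times2$ block. Then $\mathbf E=\mathbf F=0$.

In the Markovian setting, use the Fourier basis of $\mathbb C^b$ with frequencies $\pi(2j+1)/b$. Take the matrices that are diagonal in this basis and whose symbol is constant on each of the $2J$ arcs $(\pi i/J,\pi(i+1)/J)$, with conjugate values at $\omega$ and $-\omega$. These matrices are real. Repeat the same matrix on every segment of a block. This defines an algebra of dimension $2J$ with the required properties.

Truncate $C(h)$ at a fixed lag $h_0$ so that the operator error is at most $1/J$. Wrap each banded Toeplitz covariance around antiperiodically, which makes it diagonal in the frequency variable. Wrapping affects only $2h_0$ columns per segment, and accounts for $\mathbf F$. Finally, freeze the symbol at the midpoint of each arc. The symbol is $C$-Lipschitz, so this costs $C/J$. The term $\nu^2I$ is absorbed into $\mathbf E$. ∎

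## B Proof of Lemma 2

We reveal the few directions to which the learner is sensitive. This idea appears in communication complexity [8, 9], and the entropy bound (1) is in the spirit of [1]. The difficulty here is that the choice of directions is itself informative. Step 1 resolves this for columns, and Step 2 for rows.

If $G$ is standard Gaussian and $c$ is discrete, the Donsker–Varadhan inequality applied to linear functions gives

$$\mathbb E\|\mathbb E[G\mid c]\|_F^2\le2H(c).\tag{1}$$

Put $\vartheta=\ell^{-7}$, $L=\lceil2\log_2d\rceil+1$ and $\nu_0=\nu/\sqrt L$.

**Step 1: columns.** Fix a segment, the learner's state $a$ before it, and $X_0=OY_s$. Split the noise by writing $X_i=X_0+\nu_0(G_1+\dots+G_i)$, with independent standard Gaussian $G_i$. The learner reads $X_L$. Let $c_L$ be its new state, and put $\mathcal C_L=\{0\}\subset\mathbb R^b$.

For $i=L-1,\dots,0$, define

$$\Gamma_i=\mathbb E[G_{i+1}\mid X_i,c_{>i}],\qquad \Delta_i=\mathbb E[G_{i+1}-G_{i+2}\mid X_i,c_{>i}],$$

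where $G_{L+1}=0$. For $i\ge1$, construct $\mathcal C_i\supset\mathcal C_{i+1}$ greedily, using a fixed $\frac12$-net of the unit sphere with at most $5^b$ points. While the current subspace $\mathcal C$ has $\|\Delta_iP_{\mathcal C}^\perp\|^2>\vartheta d$, adjoin the first net point $f$ with $\|\Delta_iP_{\mathcal C}^\perp f\|^2\ge\vartheta d/4$. Let $c_i$ list the adjoined points. Thus $c_i$ is a function of $(X_i,c_{>i})$ alone.

Each point lowers $\|\Delta_iP_{\mathcal C}^\perp\|_F^2$ by at least $\vartheta d/4$. The length of $c_i$ is therefore $n_i\le4\|\Delta_i\|_F^2/(\vartheta d)$.

Let $H_i$ be the entropy of $c_i$, so $H_L\le2B$. For $i\le L-2$, the difference $G_{i+1}-G_{i+2}$ is independent of $(X_i,c_{>i+1})$, because $c_{>i+1}$ depends on these two matrices only through their sum. A conditional application of (1) gives $\mathbb E\|\Delta_i\|_F^2\le4H_{i+1}$, and this also holds for $i=L-1$. Hence

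$$H_i\le1+(1+b\log5)\,\mathbb En_i\le1+\frac{48b}{\vartheta d}H_{i+1}\le1+\tfrac12H_{i+1}.$$

Writing $c=(c_1,\dots,c_L)$ and $\mathcal C=\mathcal C_1$, we obtain

$$H_1\le3,\qquad H(c)=O(B),\qquad \mathbb E\dim\mathcal C=O(B/(\vartheta d)).$$

For $i\le L-2$, the tower property gives $\Gamma_i=\Delta_i+\mathbb E[\Gamma_{i+1}\mid X_i,c_{>i}]$. By downward induction, $\|\Gamma_iP_{\mathcal C_i}^\perp\|\le(L-i)\sqrt{\vartheta d}$ for $i\ge1$. With $\Xi=\mathbb E[G_2\mid X_0,c]P_{\mathcal C}^\perp$, it follows that

$$\Gamma_0P_{\mathcal C}^\perp=\Xi+\Delta_0P_{\mathcal C}^\perp,\qquad\|\Xi\|^2\le L^2\vartheta d,\qquad\mathbb E\|\Delta_0\|_F^2\le12.\tag{2}$$

Since $c$ depends on $X_0$ only through $X_1$, we also have $\nabla_{X_0}\log\Pr(c\mid a,X_0)=\Gamma_0/\nu_0$.

**Step 2: rows.** Let $V_s(a,X_0)=\mathbb E[\Xi\Xi^\top\mid a,X_0]$. Jensen's inequality gives $0\preceq V_s\preceq bI$, and (1) gives $\operatorname{tr}V_s=O(B)$.

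Draw $n_*=\lceil32\ell/\vartheta^2\rceil$ extra latent segments $Y^*_j$, once for the whole run. They have $O(d/\ell)$ columns in total. If $a_s$ is the state before segment $s$, put

$$\bar V_s=\frac1{n_*}\sum_jV_s(a_s,OY_j^*).$$

Let $\mathcal U_s$ be the span of its eigenvectors with eigenvalue above $\vartheta b$. Then $\dim\mathcal U_s=O(B/(\vartheta b))$.

Given $O$ and $a_s$, the summands are i.i.d. By the matrix Hoeffding inequality [22], $\bar V_s$ is within $\vartheta b$ of its conditional mean, except with probability $2de^{-n_*\vartheta^2/8}\le2d^{-3}$. Let $A_s$ equal $P_{\mathcal U_s}^\perp\Xi_s\Xi_s^\top P_{\mathcal U_s}^\perp$ on this good event, and zero otherwise.

Then $0\preceq A_s\preceq\mu I$ with $\mu=L^2\vartheta d$. Given $O$, $Y^*$ and the earlier segments, the mean of $A_s$ is at most $2\vartheta bI$. The Golden–Thompson inequality and $e^{A_s/\mu}\preceq I+2A_s/\mu$ give

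$$\mathbb E\operatorname{tr}e^{\sum_sA_s/\mu}\le d\,e^{4\vartheta bq/\mu},\qquad\text{so}\qquad\mathbb E\Big\|\sum_sA_s\Big\|\le4\vartheta bq+\mu\ell=O(\ell^3\vartheta d).\tag{3}$$

The bad events add at most $2q\mu d^{-3}=o(1)$.

**Step 3: the posterior.** Let $Q_k$ be spanned by $Q_0$ and the spaces $OY_s\mathcal C_s$ and $\mathcal U_s$, over all segments $s$ in the first $k$ blocks. Here $\mathcal C_s$ is the final subspace of Step 1 for segment $s$. Add $\hat\theta$ to $Q_R$. Since $q=O(\ell^{16})$,

$$\mathbb E\dim Q_R=O\big(d/\ell+qB/(\vartheta b)\big)=O(d/\ell).$$

Let $\mathcal I_k$ be generated by $Y^*$, the past latent segments, their lists $c$, and $P_{Q_k}O$. Claims 1–3 hold by construction.

Given the latent segments and the lists, $O$ has density proportional to $\prod_s\Pr(c^{(s)}\mid a_s,OY_s)$. This is smooth and positive, since each factor is a Gaussian convolution. Now reveal $O$ on the span of $Y^*$ and the spaces $Y_s\mathcal C_s$. This determines $\mathcal U=\sum_s\mathcal U_s$. Then reveal $O^\top$ on $\mathcal U$. Each step restricts the density to a coset, and the result is the orbit in claim 4.

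A skew matrix $\Omega$ tangent to this orbit annihilates $\mathcal U$ and every $OY_s\mathcal C_s$. We may therefore take

$$\Psi_k=\nu_0^{-1}P_{\mathcal U}^\perp\sum_s\Gamma_{0,s}P_{\mathcal C_s}^\perp(OY_s)^\top .$$

The concatenation of the $Y_s$ has norm $O(\sqrt d)$, with Gaussian tails. By (2) and (3),

$$\mathbb E\|\Psi_k\|^2=O\big(\nu_0^{-2}d\,(\ell^3\vartheta d+q)\big)=O(d^2/\ell).\qquad∎$$

## C Proof of Lemma 3

**Claim 1.** Put $n=\dim Q^\perp$, and condition on $\tilde Q$, which is independent of $Y$. Then

$$\mathbb E[Y^\top P_{\tilde Q}^\perp Z]=nI,\qquad\mathbb E[Y^\top P_{\tilde Q}^\perp Y]\succeq\frac n{2\Lambda}I .$$

Tested on unit vectors, these random matrices are Gaussian quadratic forms of rank $O(d)$ and norm at most $C$. By the Hanson–Wright inequality [16], such a form deviates from its mean by more than $C(\sqrt{dx}+x)$ with probability at most $2e^{-x}$. A net argument shows that both matrices are within $C\sqrt{Nd}$ of their means, in $L^4$ and with probability $1-o(1)$. The same holds for $Y^\top Y$. Since $Q$ is small and $\varepsilon\le c$, claim 1 follows.

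**Integration by parts.** Conditioning further on $X$ multiplies the density of $O$ by the Gaussian density of $O^\top X$. Its logarithmic derivative becomes $\langle\Psi+OZX^\top,\Omega\rangle$.

Write $y\wedge z=yz^\top-zy^\top$. Let $\mathcal S\perp Q$ be a $\mathcal G$-measurable subspace with orthonormal basis $(e_j)$. Let $y,z\in\mathcal S$ be smooth functions of $O$, with $\partial_\Omega y=\Omega y$ for rotations of $\mathcal S$. Integrate $y_iz_j$ by parts along $e_i\wedge e_j$, and sum over $i,j$. This gives

$$\mathbb E\Big[(\dim\mathcal S-1)\langle y,z\rangle+\sum_j\langle e_j,\partial_{y\wedge e_j}z\rangle+\langle\Psi+OZX^\top,y\wedge z\rangle\ \Big|\ \mathcal G\Big]=0.\tag{4}$$

**Claim 2.** Work on the $\mathcal G$-measurable event of claim 1. Its complement contributes $o(d)$, by the moment bounds. Put $\chi=Z^\top h$, and apply (4) with

$$\mathcal S=Q^\perp,\qquad y=Oh,\qquad z=P_Q^\perp Xf,\qquad f=(X^\top P_Q^\perp X)^{-1}P_{\mathcal D}\chi .$$

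Then $X^\top z=P_{\mathcal D}\chi$, $\|f\|\le C\|P_{\mathcal D}\chi\|/d$ and $\|z\|\le C\|\chi\|/\sqrt d$. The term containing $\Psi$ is at most $2\|\Psi\|\|h\|\|z\|$, so its expectation is $o(d)$.

For an orthonormal basis $(f_i)$ of $\mathcal D$, write $z=\sum_ia_i\langle f_i,\chi\rangle$, where $a_i$ is $\mathcal G$-measurable and $\|a_i\|\le C/\sqrt d$. The derivative term in (4) equals $\sum_i\partial_{y\wedge a_i}\langle f_i,\chi\rangle$. We have

$$\langle f_i,\chi\rangle=\langle\mathbf C^{-1}(hf_i^\top),O^\top X\rangle,\qquad\|(y\wedge a_i)X\|_F\le C\|h\|.$$

So this term is at most $C\|h\|^2\dim\mathcal D$, and its expectation is $o(d)$.

The remaining terms of (4) add up to

$$\|P_{\mathcal D}\chi\|^2-f^\top\big(Y^\top P_{\tilde Q}^\perp Z-(n-1)I\big)Y^\top h .$$

The $L^4$ bound above and Cauchy–Schwarz yield

$$\mathbb E\|P_{\mathcal D}\chi\|^2\le C\big(\mathbb E\|P_{\mathcal D}\chi\|^2\big)^{1/2}\big(\varepsilon N\,\mathbb E\|h\|^2\big)^{1/2}+o(d),$$

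which proves the claim.

**Claim 3.** Take $\mathcal S=(Q+\operatorname{range}X)^\perp$. Rotations of $\mathcal S$ leave $Y=O^\top X$ fixed, and hence also $u$. Apply (4) with $y=P_{\mathcal S}Ou$ and $z=P_{\mathcal D'}y$. The term containing $Z$ vanishes, and the derivative term is $\|z\|^2-\|y\|^2\dim\mathcal D'$. Therefore

$$\mathbb E\big[\|z\|^2\dim\mathcal S\big]\le\mathbb E\big[(\dim\mathcal D'+2\|\Psi\|)\|u\|^2\big]=o(d).$$

Since $\dim\mathcal S\ge d/2$ with probability $1-o(1)$, the claim follows. ∎

## D Proof of Lemma 4

A *test vector at time $k$* is a sum $\sum_iW_iv_i$, where $(v_i)$ is an orthonormal basis of $\mathcal L_k$ and the $W_i$ are deterministic matrices whose norms stay bounded as $d\to\infty$. Test vectors are polynomials of bounded degree in Gaussian variables, so all their moments are bounded.

We prove by induction that every test vector $u$ at time $k$ that is $L^2$-orthogonal to $\mathcal L_k$ satisfies

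$$\|P_{\tilde Q_k}u\|_2^2\le\delta_k^2\|u\|_2^2+o(1),\qquad\delta_k^2=C(\eta^2+C_J\varepsilon)(1+C\varepsilon)^k.\tag{5}$$

For $k=0$, the vector $u$ is deterministic and has no reward component. The argument for Lemma 3(1) gives $\|P_{\tilde Q_0}u\|^2\le C\|Y^{*\top}u\|^2/d$ with probability $1-o(1)$. The right side has mean $o(1)$.

For the inductive step, write $Y=Y^{(k)}$ and $Q=Q_k$. Enumerate the vectors $S_\alpha Y^\top v_j\in\mathbb R^N$ as $(g_i)$, and let $\mathcal V$ be their span in $L^2$. By orthonormality, $\|\sum_ic_ig_i\|_2^2\ge N\sum_ic_i^2/(2\Lambda)$.

**Step 1: the fresh part of a test vector.** Consider

$$u=f+\frac1d\sum_iW_iYg_i,\tag{6}$$

where $f$ is a test vector at time $k$ and the $W_i$ are bounded. Let $u_0$ be the conditional mean of $u$ given the past, and put $u_1=u-u_0$. Then $u_0$ is a test vector at time $k$, and $\|u\|_2^2=\|u_0\|_2^2+\|u_1\|_2^2$.

Given the past, each unit linear functional of $u_1$ is a centered Gaussian quadratic form with variance $O(\sum_j\|v_j\|^2/d)$. Since $\tilde Q$ is small and independent of $Y$,

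$$\|P_{\tilde Q}u_1\|_2=o(1).\tag{7}$$

For a coordinate $a$, put $A_a=\sum_iW_i^\top e_ag_i^\top$, so that $u_a-f_a=\langle A_a,Y\rangle/d$. Because $\|\mathbf C\|\le\Lambda$, conditionally on the past we have

$$\sum_{a,s,s'}\operatorname{Cov}\big(Y_{as},(g_i)_{s'}\big)^2=O\Big(d\sum_j\|v_j\|^2\Big).\tag{8}$$

Wick's formula for the variance has two pairings, and (8) bounds the one that pairs $Y$ with the $g_i$. Thus

$$\|u_1\|_2^2=\frac1{d^2}\sum_a\mathbb E\langle A_a,\mathbf CA_a\rangle+O\Big(\frac1d\sum_i\|W_i\|^2\Big).\tag{9}$$

Taking $W_i=c_iI$ gives $\|u_1\|_2^2\ge c\varepsilon\sum_ic_i^2$ for large $d$. Since $\varepsilon$ stays bounded away from zero, unit vectors of $\mathcal L_{k+1}$ have bounded coefficients. In particular, every test vector at time $k+1$ has the form (6).

We next show that

$$\operatorname{dist}_{L^2}(Y^\top u_1,\mathcal V)^2\le C(N+\eta^2d)\|u_1\|_2^2+o(d).\tag{10}$$

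Given the past, $Y^\top u_1$ is the sum of components in the third and first Gaussian chaoses. Symmetrization contracts tensor norms, so entry $s$ of the third component has variance at most

$$3\sum_{a,a'}\operatorname{Cov}(Y_{as},Y_{a's})\,\mathbb E[u_{1a}u_{1a'}]\le3\Lambda\,\mathbb E\|u_1\|^2 .$$

Summing over $s$ gives the term $CN\|u_1\|_2^2$.

The first component consists of two contractions. Contracting the outer $Y^\top$ with the $g_i$ gives a term of mean square $O(1/d)$, by (8). The other contraction is

$$\frac1d\sum_a(\mathbf CA_a)^\top e_a .$$

With $\mathbf C_0$ in place of $\mathbf C$, this equals $d^{-1}\sum_{\alpha,i}\operatorname{tr}(C_\alpha W_i^\top)S_\alpha g_i$, which lies in $\mathcal V$ because $\mathcal A$ is an algebra. The replacement error has mean square at most

$$\frac1d\sum_a\mathbb E\|(\mathbf E+\mathbf F)A_a\|_F^2\le C\eta^2d\|u_1\|_2^2+o(d).$$

Here we used (9) for $\mathbf E$, and the bounded variance of the entries of $g_i$ for $\mathbf F$. This proves (10).

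**Step 2: the old part.** Now assume $u\perp\mathcal L_{k+1}$. Then $u_0\perp\mathcal L_k$ and $Y^\top u\perp\mathcal V$. Let $\psi$ be $Y^\top u_0$ minus its $L^2$ projection onto $\mathcal V$. By (10),

$$\|Y^\top u-\psi\|_2^2\le C(N+\eta^2d)\|u_1\|_2^2+o(d).\tag{11}$$

We can write $\psi=\sum_\alpha S_\alpha Y^\top f_\alpha$ with test vectors $f_\alpha$ at time $k$. The bounds on $\mathbf C$ give $\sum_\alpha\|f_\alpha\|_2^2\le C\|u_0\|_2^2$.

Put $F_s=\sum_\alpha f_\alpha e_s^\top S_\alpha$, so that $\psi_s=\langle F_s,Y\rangle=\langle\mathbf CF_s,Z\rangle$. By Lemma 1(ii), $\mathbf C_0F_s=\sum_\alpha h'_\alpha e_s^\top S_\alpha$ for test vectors $h'_\alpha$, and

$$\sum_s\mathbb E\|(\mathbf C-\mathbf C_0)F_s\|_F^2\le CN\eta^2\|u_0\|_2^2+o(d).$$

The relation $\psi\perp\mathcal V$ says that $\sum_s\mathbb E\langle\mathbf CF_s,ve_s^\top S\rangle=0$ for all $v\in\mathcal L_k$ and $S\in\mathcal A$. Hence the projections of the $h'_\alpha$ onto $\mathcal L_k$ have total squared norm at most $C\eta^2\|u_0\|_2^2+o(1)$. Subtracting them gives test vectors $h_\alpha\perp\mathcal L_k$ with

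$$\sum_\alpha\|h_\alpha\|_2^2\le C\|u_0\|_2^2+o(1),\qquad\Big\|\psi-\sum_\alpha S_\alpha Z^\top h_\alpha\Big\|_2^2\le CN\eta^2\|u_0\|_2^2+o(d).$$

Split each $h_\alpha$ along $\tilde Q$ and $\tilde Q^\perp$. Independence and (5) give

$$\Big\|\sum_\alpha S_\alpha Z^\top P_{\tilde Q}h_\alpha\Big\|_2^2\le2\Lambda N\sum_\alpha\|P_{\tilde Q}h_\alpha\|_2^2\le CN\delta_k^2\|u_0\|_2^2+o(d).$$

Let $\mathcal D\subset\mathbb R^N$ be small and $\mathcal G$-measurable. Apply Lemma 3(2) to $P_{\tilde Q}^\perp h_\alpha$ and the subspace $S_\alpha^\top\mathcal D$, for each $\alpha$. Together with the last two displays, this yields

$$\|P_{\mathcal D}\psi\|_2^2\le CN(\delta_k^2+\eta^2+C_J\varepsilon)\|u_0\|_2^2+o(d).\tag{12}$$

**Step 3: the recursion.** Project $Q_{k+1}$ onto the range of $P_Q^\perp X$ and onto $(Q+\operatorname{range}X)^\perp$. This gives small $\mathcal G$-measurable subspaces $\mathcal D,\mathcal D'$ with

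$$Q_{k+1}\subset Q\oplus P_Q^\perp X\mathcal D\oplus\mathcal D'.$$

By (7) and claims 1 and 3 of Lemma 3,

$$\|P_{\tilde Q_{k+1}}u\|_2^2\le\|P_{\tilde Q}u_0\|_2^2+\frac Cd\big\|P_{\mathcal D}(Y^\top u-Y^\top P_{\tilde Q}u)\big\|_2^2+o(1).$$

Independence, (5) and (7) give $\|Y^\top P_{\tilde Q}u\|_2^2\le CN\delta_k^2\|u_0\|_2^2+o(d)$. With (11) and (12), we obtain

$$\|P_{\tilde Q_{k+1}}u\|_2^2\le\big[\delta_k^2+C\varepsilon(\delta_k^2+\eta^2+C_J\varepsilon)\big]\|u_0\|_2^2+C(\varepsilon+\eta^2)\|u_1\|_2^2+o(1).$$

The constants in this inequality do not depend on the constant in (5). If the latter is large enough, both coefficients are at most $\delta_{k+1}^2$. This proves (5).

**Step 4: conclusion.** Let $u$ be $\theta^\circ$ minus its projection onto $\mathcal L_R$. It is a test vector with $\|u\|_2=D_p$. Since $\hat\theta\in Q_R$ and $\|\hat\theta\|\le\|\theta^\circ\|$,

$$D_p\|\theta^*-\hat\theta\|_2\ge\mathbb E\langle Ou,\theta^*-\hat\theta\rangle\ge D_p^2-\delta_RD_p\|\theta^\circ\|-o(1).$$

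Finally, $\varepsilon R\le3t$, so $\delta_R^2\le C(\eta^2+C_J\varepsilon)$. Dividing by $D_p$ proves the lemma, which is trivial along subsequences where $D_p\to0$. ∎

## E Proof of Lemma 5

By Step 1 of Appendix D, the projection of $\theta^\circ$ onto $\mathcal L_R$ is a combination, with bounded coefficients, of boundedly many *words*. A word is a reward axis multiplied by factors $Y^{(k)}S_\alpha Y^{(k)\top}/d$ in increasing order of $k$. We approximate each word from the real data.

Algorithm 1 commutes with rotations of the features, so we may take $O=I$. Its output has bounded moments, so we may also replace the trajectory by the glued process of Appendix A.

Let epoch $k$ consist of the times up to $T$ that involve only segments of block $k$. Its data matrix is $(Y^{(k)}+\nu G)E$, where $E$ is deterministic, has norm at most one, and acts as the identity apart from $o(d)$ columns.

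Fix $\zeta''>0$. In the Markovian setting, approximate the symbol of $S_\alpha$ in mean square by a Fejér polynomial, and let $S'_\alpha$ be the corresponding banded Toeplitz matrix. In the i.i.d. setting, use the same $2\times2$ block. In either case, for large $d$,

$$\|S'_\alpha\|\le C_J,\qquad\|ES'_\alpha E^\top-S_\alpha\|_F^2\le\zeta''N .$$

Each factor of a word acts on a vector independent of its block, and all factors have bounded norm in every $L^j$. Replacing the factors one at a time by their real-data versions therefore changes a word by $O(\sqrt{\zeta''})+o(1)$ in $L^2$.

Applying the variance bound before (7) inductively shows that the reward coordinates of each word have variance $O(1/d)$. We replace them at every stage by their means, at cost $o(1)$. Multiplication by a factor then acts on the feature coordinates as

$$v\mapsto\frac1d\,\Phi S'_\alpha\Big(\Phi^\top v+\sum_mc_mr_m\Big),$$

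with deterministic bounded $c_m$. This is an update of Algorithm 1, with one stored vector per word.

The resulting estimate is linear in the rewards. In the i.i.d. setting, replacing the independent padding by zero therefore cannot increase its risk. Linearity also writes the estimate as a sum of $M$ terms, where term $m$ involves only the features and $r_m$. Agent $m$ takes $M$ times this term as $\theta_m$. These vectors are bounded in $L^2$, so by Assumption 2 a bounded number of gossip rounds brings each within $\zeta'/2$ of their average. Taking $\zeta''$ small completes the proof. ∎

## F Proof of Proposition 1

By Theorem 1, it suffices to bound the risk of schemes of fixed order from below. Take $O=I$. Let epoch $k$ contain $\varepsilon_kp$ transitions, and put $P_k=p^{-1}\sum\phi\phi^\top$, summed over that epoch. Define finite sets by $\mathcal V_0=\emptyset$ and

$$\mathcal Y_k=\{w\}\cup\mathcal V_k\cup U\mathcal V_k,\qquad\mathcal V_{k+1}=\mathcal V_k\cup P_k\mathcal Y_k\cup U^\top P_k\mathcal Y_k .$$

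Averaging the output over the noises $\xi$ and $n$ cannot increase its risk. The average is a combination, with bounded coefficients, of elements of the final set $\mathcal V_k$.

Define

$$u_0=\theta^\circ,\qquad u_{k+1}=u_k-\frac{P_k(I-\beta U)u_k}{1+\varepsilon_k}.$$

Since $(I-\beta U)\theta^\circ=w$, induction shows that $\theta^\circ-u_k\in\operatorname{span}\mathcal V_k$.

We claim that $\mathbb E\langle U^ju_k,y\rangle=o(1)$ for every fixed $j\ge1$ and every $y\in\mathcal Y_k$. This holds for $k=0$, because $\theta^\circ=\sum_{i\ge0}\beta^iU^iw$. For fixed $j\ge0$,

$$\mathbb EP_k=\varepsilon_kI,\qquad\mathbb E[P_kU^jP_k]=\varepsilon_k\mathbf 1_{j=0}I+\varepsilon_k^2U^j+O(1/p).$$

The first identity preserves the claim for $y\in\mathcal Y_k$. For such $y$, the two identities give $\mathbb E\langle U^ju_{k+1},P_ky\rangle=o(1)$ when $j\ge1$. When $j=0$, they give

$$\mathbb E\langle u_{k+1},P_ky\rangle=\varepsilon_k\beta\,\mathbb E\langle Uu_k,y\rangle+o(1)=o(1).$$

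The new elements of $\mathcal Y_{k+1}$ are $U^iP_ky$ with $|i|\le1$, so the claim follows.

Taking $j=1$ and $y\in U\mathcal V_k$ shows that $u_k$ is asymptotically orthogonal to $\mathcal V_k$. The risk is therefore at least the final value of $\|u_k\|_2^2$, up to $o(1)$. For every $u$,

$$2\langle u,(I-\beta U)u\rangle-\|(I-\beta U)u\|^2=(1-\beta^2)\|u\|^2.\tag{13}$$

Hence

$$\|u_{k+1}\|_2^2=\Big(1-\frac{(1-\beta^2)\varepsilon_k}{1+\varepsilon_k}\Big)\|u_k\|_2^2+o(1)\ge e^{-(1-\beta^2)\varepsilon_k}\|u_k\|_2^2-o(1).$$

Since $\sum_k\varepsilon_k\le t$ and $\|\theta^\circ\|^2\to1/(1-\beta^2)$, the lower bound follows.

For TD(0) with $\alpha=1/(p+2)$, put $m_k=\mathbb E\|\theta(k)-\theta^\circ\|^2$. Gaussian fourth moments and (13) give

$$m_{k+1}=\big(1-\alpha(1-\beta^2)\big)m_k+\alpha^2p\big(\sigma^2+\gamma^2(1-\rho^2)\,\mathbb E\|\theta(k)\|^2\big).$$

Using $\mathbb E\|\theta(k)\|^2\le2m_k+2\|\theta^\circ\|^2$ and iterating for $T$ steps proves the upper bound. ∎

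## G Proof of Proposition 2

By Lemmas 4 and 5, and the rounding remark in Section 2.2, it suffices to compute $D_p^2$ as $p\to\infty$, then $R\to\infty$, then $J\to\infty$. The target is $\theta^\circ=w/(1-\gamma\rho)$. The subtracted covariance $\nu^2I$ contributes only $o(1)$.

Let $u$ be $w$ minus its projection onto $\mathcal L_k$, and put $v_k=\|u\|_2^2$. With $\mathcal V$ as in Appendix D,

$$v_k-v_{k+1}=\max_{g\in\mathcal V}\frac{\big(\mathbb E\langle Y^\top u,g\rangle/d\big)^2}{\operatorname{dist}(Yg/d,\mathcal L_k)^2}.$$

Each feature coordinate has spectral density $f(\omega)=(1-\rho^2)/|1-\rho e^{i\omega}|^2$. Let $F$ be its $N\times N$ covariance matrix within a block. The conditional mean of $Yg/d$ given the past has squared norm at most $\Lambda\varepsilon\|g\|_2^2/d$. By (9), the denominator is therefore $(1+O(\varepsilon)+o(1))\,\mathbb E[g^\top Fg]/d$. Here and below, the constants in $O(\cdot)$ are independent of $J$ and $R$.

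Reward coordinates of vectors in $\mathcal L_k$ are asymptotically deterministic. Up to negligible terms, $\mathcal V$ is thus spanned by filtered versions of the residual $\Phi^\top u+\sigma n$ and of the vectors $\Phi^\top z$, where $z$ is the feature part of an element of $\mathcal L_k$. Since $u\perp\mathcal L_k$, the second family is asymptotically uncorrelated with the first and with $\Phi^\top u$. It can only increase the denominator.

The residual has spectral density $v_kf+\sigma^2$. Write $\int$ for the average over $\omega$, and maximize over piecewise constant symbols $a$. Then

$$v_k-v_{k+1}=\varepsilon v_k^2\,(1+O(\varepsilon))\max_a\frac{(\int af)^2}{\int|a|^2f\,(v_kf+\sigma^2)}+o(1).$$

By Cauchy–Schwarz, the maximum is $\int f/(v_kf+\sigma^2)+O(1/J)$. This recursion is an Euler scheme for

$$\frac{dv}{dt}=-v^2\int\frac f{vf+\sigma^2}.$$

The identity $\int(a_0-a_1\cos\omega)^{-1}=(a_0^2-a_1^2)^{-1/2}$ evaluates the integral as $[(v+\sigma^2\tau)(v+\sigma^2/\tau)]^{-1/2}$. This proves the proposition. For $\tau=1$, the equation is of the kind familiar from Bayesian online learning [13]. ∎
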